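\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}

\title{The Price of Stability and Transferability\\ in Wireless Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much sum rate a large wireless network must give up if its power allocation policy is to be stable and transferable. A policy is $C$-stable if a channel perturbation of operator norm $\epsilon$ changes the allocation by at most $C\epsilon$ in root mean square. It is $R$-local if each link observes only the channels within distance $R$. For networks of bounded density in dimension $d\ge2$, with bounded-range or rapidly decaying interference, we prove that the worst-case loss per link of the best such policy is $\Theta(C^{-2/(2d+1)}+R^{-1})$. The same law holds for large networks on every compact $d$-dimensional manifold. The lower bound applies to all policies, whatever their architecture, training or computational cost. The upper bound is attained by one rule that serves all network sizes, layouts and fading distributions. For general power-law path loss, we prove that stable policies can approach the optimum uniformly in the network size if and only if the path loss exponent exceeds $d$.
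\end{abstract}

\section{Introduction}

A power allocation policy for a large wireless network has to meet three requirements. It should deliver nearly the optimal rate. It should be stable, since channel estimates are noisy. It should also be transferable, since it cannot be redesigned whenever the network grows. The first two requirements conflict: the allocation problem is combinatorial, and a very small change in the channels can reorganize its solution across the whole network.

Graph neural networks (GNNs) are a standard parametrization of such policies \cite{eisen,shen}, and their sensitivity to perturbations of the graph can be bounded \cite{gama}. Wang, Ruiz, Eisen and Ribeiro \cite{wang} proposed to model a very large network as a manifold. For manifold neural networks (MNNs) they gave a bound of the form $C\epsilon\|f\|$ on the effect of an absolute perturbation of norm $\epsilon$. More recently, Garcia Camargo, Wang and Ribeiro \cite{camargo1,camargo2} proved that GNNs transfer across sparse geometric graphs that are close to grids. These results compare a policy with itself on two networks. They do not say whether a policy with a size-independent stability constant can be nearly optimal, or how large that constant has to be.

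In this paper we answer these questions. When interference has bounded range or decays fast enough, a loss of $\delta$ per link requires a stability constant of order $\delta^{-(d+1/2)}$ and an observation radius of order $\delta^{-1}$, and one rule attains both. The manifold enters this law through its dimension. In the plane, the price of a stability constant $C$ is of order $C^{-2/5}$. For slower decay there is a threshold: the price tends to zero as $C$ grows exactly when the path loss exponent exceeds $d$. Between this threshold and the fast-decay range we obtain polynomial upper and lower bounds, but their exponents do not match.

The closest results outside wireless communications concern Lipschitz continuous algorithms \cite{kumabe}. Gima, Kumabe and Yoshida \cite{gima} use softmax dynamic programming to approximate planar independent sets with a Lipschitz constant polylogarithmic in the size, and Fleming and Yoshida \cite{fleming} prove sensitivity lower bounds on general graphs. There, perturbations are measured in $\ell_1$ or Hamming distance, and the change of the output is averaged over the algorithm's randomness. An operator norm perturbation can move all links at once, and we require stability for every realization of the randomness.

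Our construction uses softmax dynamic programming as in \cite{gima}, randomly shifted quadtrees \cite{arora}, and sampling by Poisson processes \cite{maddison}. Its new ingredient is a way of passing between competing allocations along thin fronts that sweep the network. Our converse uses the clustering of near-codewords of expander codes \cite{sipser,placke}, in the spirit of overlap gap arguments \cite{gamarnik}. We combine it with an entropy inequality and an estimate of Modica--Mortola type \cite{modica} to obtain the exact exponent. The threshold result uses a wireless version of the Mattis spin model \cite{mattis}.

Section \ref{sec:problem} formulates the problem. Section \ref{sec:stability} states the results, and Section \ref{sec:nn} applies them to neural network policies. All proofs are in the appendices.

\section{Optimal Resource Allocation}\label{sec:problem}

A network consists of $m$ transmitter-receiver pairs, called links, at distinct points $u_1,\dots,u_m\in\Z^d$, where $d\ge2$. Distances $|u_i-u_j|$ are measured in the maximum norm. Any layout with a minimum spacing takes this form after rescaling and rounding. The network state is $\theta=(\bS,\bx)$, where $s_{ij}=[\bS]_{ij}$ is the power gain from transmitter $j$ to receiver $i$ and $x_i$ is the priority of link $i$.

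\begin{assumption}\label{ass:gain}
The state belongs to the convex set $\Theta$ defined by $\bx\in[0,1]^m$, $0\le s_{ii}\le G$ and
\[
0\le s_{ij}\le G\min\{1,(\rho/|u_i-u_j|)^{\beta}\},\qquad i\neq j .
\]
Here $\beta\in(0,\infty]$ is the path loss exponent. The case $\beta=\infty$ means that $s_{ij}\le G$ within distance $\rho$ and $s_{ij}=0$ beyond it.
\end{assumption}

We normalize the transmit power and the noise power to one. An allocation $p\in\{0,1\}^m$ yields the weighted sum rate
\begin{equation}
f(p,\theta)=\sum_{i=1}^m r_i(p,\theta),\qquad
r_i(p,\theta)=x_ip_i\log\Big(1+\frac{s_{ii}}{1+\sum_{j\ne i}s_{ij}p_j}\Big).
\end{equation}
A policy is a measurable map $\theta\mapsto\phi(\theta)\in[0,1]^m$. It may also depend on a random seed that is independent of $\theta$. Given the state and the seed, the links transmit independently, link $i$ with probability $\phi_i(\theta)$. For a distribution of states and a budget $P_{\max}>0$, the allocation problem of \cite{eisen,wang} reads
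\begin{equation}\label{eq:opt}
U^*=\sup_{\phi}\ \E f(p,\theta)\qquad\text{s.t.}\qquad \E\sum_{i=1}^m p_i\le P_{\max}.
\end{equation}

\subsection{Resource Allocation with Stable and Local Policies}

We measure stability as in \cite{wang}, against absolute perturbations in the operator norm $\|\cdot\|$. The factor $\sqrt m$ below is the largest possible norm of the input signal $\bx$.

\begin{definition}[Stable policy]\label{def:stable}
A policy is $C$-stable if, for every seed and all $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:stable}
\|\phi(\theta)-\phi(\theta')\|_2\le C\epsilon\sqrt m,\qquad\text{where }\epsilon=\|\bS-\bS'\|+\|\bx-\bx'\|_\infty .
\end{equation}
\end{definition}

A graph convolution can be reused on a larger network because each node only looks at a bounded neighborhood. The next definition isolates this property.

\begin{definition}[Local policy]
A policy is $R$-local if $\phi_i$ depends on the state only through the $s_{jk}$ and $x_j$ for which $u_j$ and $u_k$ are within distance $R$ of $u_i$.
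\end{definition}

\begin{definition}[Price of stability and transferability]\label{def:price}
Let $U^*(C,R)$ be the value of \eqref{eq:opt} over policies that are $C$-stable and $R$-local, where an infinite parameter imposes no restriction. Define
\[
\Delta(C,R)=\sup\ \frac{U^*-U^*(C,R)}{m},
\]
with the supremum taken over all sizes, layouts, distributions on $\Theta$ and budgets.
\end{definition}

The policy in Definition \ref{def:price} may be tailored to the layout and the distribution. A lower bound on $\Delta$ therefore cannot be avoided by better training. Note also that $\Delta$ is nonincreasing in $C$, $R$ and $\beta$.

\section{Stability Analysis}\label{sec:stability}

The constants in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,\beta,G,\rho$ unless stated otherwise. Our upper bounds hold for all $G$ and $\rho$. The lower bounds need nearby links to be able to interfere strongly.

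\begin{assumption}\label{ass:strong}
We have $G\ge G_0$ and $\rho\ge\rho_0$, where $G_0$ and $\rho_0$ are constants, depending only on $d$, that are fixed in Appendix \ref{app:lower}.
\end{assumption}

\subsection{The Tradeoff between Stability and Optimality}

Let $\beta_d=d+1+2/(2d-3)$, so that $\beta_2=5$. Our main result determines $\Delta$ up to constant factors.

\begin{theorem}[Price of stability and transferability]\label{thm:main}
Let $\beta_d<\beta\le\infty$. Under Assumptions \ref{ass:gain} and \ref{ass:strong}, for all $C,R\in[1,\infty]$,
\begin{equation}
\Delta(C,R)\asymp C^{-2/(2d+1)}+R^{-1}.
\end{equation}
The lower bound holds already for bounded-range symmetric channels in which only the direct gains vary, with $\bx=\one$ and $P_{\max}=m$.
\end{theorem}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

The upper bound comes from a stronger statement, in which one rule works for every network and every state. We write $|p|=\sum_ip_i$.

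\begin{theorem}[A stable and transferable policy]\label{thm:policy}
Let $\beta_d<\beta\le\infty$, $0<\delta\le1$ and $\lambda\ge0$. There is a rule, specified by $\delta,\lambda,d,\beta,G,\rho$ alone, which on every layout gives an $O(\delta^{-(d+1/2)})$-stable and $O(\delta^{-1})$-local policy such that, for every $\theta\in\Theta$,
\begin{equation}\label{eq:lagr}
\E\big[f(p,\theta)-\lambda|p|\big]\ \ge\ \max_{p'\in\{0,1\}^m}\big[f(p',\theta)-\lambda|p'|\big]-\delta m .
\end{equation}
The expectation is over the seed and the transmissions. For each seed and state, the policy is continuous in $\lambda$.
\end{theorem}
\begin{proof} See Appendix \ref{app:upper}. \end{proof}

The only quantity that has to be adapted to a network is the power price $\lambda$. If the budget is slack, then $\lambda=0$ and nothing has to be adapted.

The exponent has the following intuitive meaning. At accuracy $\delta$, links must be coordinated over blocks of side $1/\delta$. Such a block can carry $\delta^{-(d-1)}$ interlocked binary decisions, each of which is reversed by a gain change of order $\delta$. Its nearly optimal allocations therefore reorganize under perturbations of order $\delta^{d}$. During a reorganization only a fraction $\delta$ of the links can be undecided at a time, because undecided links collide. In the Euclidean norm this costs a further factor $\delta^{-1/2}$.

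\subsection{Networks on Manifolds}

Let $\cM$ be a compact smooth Riemannian manifold of dimension $d\ge2$. To keep the density fixed as the network grows, we place $m$ links on $\cM$ and measure distances by $m^{1/d}\operatorname{dist}_{\cM}$. Let $\Delta^{\cM}_m(C,R)$ be defined as in Definition \ref{def:price} with this distance, over layouts of exactly $m$ links with spacing at least $a_0$.

\begin{corollary}[Manifold limit]\label{cor:manifold}
Let $\beta_d<\beta\le\infty$ and $G\ge G_0$, and let $a_0>0$ be small enough in terms of $\cM$ and $\rho$. For all $C,R\in[1,\infty]$,
\[
\liminf_{m\to\infty}\Delta_m^{\cM}(C,R)\ \asymp\ \limsup_{m\to\infty}\Delta_m^{\cM}(C,R)\ \asymp\ C^{-2/(2d+1)}+R^{-1},
\]
with constants that also depend on $\cM$ and $a_0$.
\end{corollary}
\begin{proof} See Appendix \ref{app:manifold}. \end{proof}

Curvature and topology thus affect only the constants.

\subsection{The Path Loss Threshold}

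When interference decays slowly, many weak channels act together. Below a critical exponent, no size-independent stability constant is compatible with near optimality.

\begin{theorem}[Path loss threshold]\label{thm:threshold}
Under Assumptions \ref{ass:gain} and \ref{ass:strong}, $\Delta(C,\infty)\to0$ as $C\to\infty$ if and only if $\beta>d$. More precisely, for $1\le C<\infty$:
\begin{enumerate}
\item[(a)] If $\beta\le d$, then $\Delta(C,\infty)\gtrsim1$. This holds even for networks in which the total gain at each receiver is bounded by a constant.
\item[(b)] If $\beta=d+\nu$ with $0<\nu<1$, then
$\ C^{-2\nu/(d+3\nu)}\lesssim\Delta(C,\infty)\lesssim C^{-2\nu/(2d+3\nu)}$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:threshold}. \end{proof}

The two exponents in (b) are within a factor of two of each other. For $d=2$ and $\beta=2.2$, the values simulated in \cite{wang}, the price lies between the orders $C^{-2/13}$ and $C^{-2/23}$. It is therefore much higher than the price $C^{-2/5}$ for bounded-range interference.

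\section{Consequences for Neural Network Policies}\label{sec:nn}

Stability theorems such as those of \cite{gama,wang} have the form
\[
\|\phi(\bS+\mathbf A,\bx)-\phi(\bS,\bx)\|_2\le\big(C\|\mathbf A\|+o(\|\mathbf A\|)\big)\|\bx\|_2
\]
for symmetric $\bS$ and $\mathbf A$, where $C$ depends on the depth, the width and the filters. Suppose that an architecture satisfies such a bound at every admissible symmetric $\bS$. Following line segments then gives \eqref{eq:stable} for symmetric channels and $\bx=\one$, which is all that our lower bounds use. The architecture therefore loses at least a constant times $C^{-2/5}$ per link on some planar networks, however it is trained. It is argued in \cite{wang} that nonlinearities ease the conflict between stability and discriminability. Theorem \ref{thm:main} limits what any nonlinearity can gain in rate.

Similarly, a GNN with $L$ layers of $K$-tap filters in $\bS$ is $LK\rho$-local when $\beta=\infty$. Its worst-case loss per link is thus $\gtrsim1/(LK)$.

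These conclusions have three limitations. First, they concern the worst case: the hard instances have designed layouts and correlated gains, and a particular fading model may be easier. Second, the lower bounds do not cover H\"older estimates of order $\sqrt\epsilon$, such as those of \cite{camargo1,camargo2}. Third, the rule of Theorem \ref{thm:policy} is not a graph convolution, and it enumerates a number of local allocations that is exponential in a power of $1/\delta$.

\section{Conclusions}

We have determined the rate that a large wireless network must give up for its allocation policy to be stable and transferable. With bounded-range or rapidly decaying interference on a $d$-dimensional manifold, the worst-case loss per link is of order $C^{-2/(2d+1)}+R^{-1}$, and a single rule attains it at all network sizes. With general path loss, stability is compatible with near optimality exactly when $\beta>d$. The exact exponent for $d<\beta\le\beta_d$ remains open, as does the question of whether convolutional architectures attain the optimal tradeoff.

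\appendix

\section{Proof of Theorem \ref{thm:policy}}\label{app:upper}

Auxiliary notation is local to each appendix. We prove Theorem \ref{thm:policy} together with a variant for slow decay that is needed for Theorem \ref{thm:threshold}. We may take $\beta=d+\nu$ finite, since lowering $\beta$ enlarges $\Theta$. We will use that $r_i\le\log(1+G)$, that $r_i$ decreases with the interference, and that it is $1$-Lipschitz in the interference and in $s_{ii}$.

\subsection{Cells and parameters}

Let $L\ge2$ be a power of two, and shift the dyadic grid of $\Z^d$ by a uniform vector in $\{0,\dots,L-1\}^d$. The \emph{cells} are the grid cubes of side $\ell\in\{L,L/2,\dots,\ell_0\}$. They form trees whose roots have side $L$ and whose leaves have side $\ell_0$. Sums over $\ell$ run over these sides. For a cell $Q$, we write $\ell$ for its side and $n_Q$ for its number of links. We use two sets of parameters.

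\emph{Fast decay, $\beta>\beta_d$.} This condition allows us to fix $a,\gamma>0$ with $1/(\nu-1)<a<a+2\gamma<d-3/2$. Let $t_\ell$ be the largest power of two not exceeding $(L/\ell)^a$, and let $\ell_0\le L$ be the largest power of two with $t_{\ell_0}\ge\ell_0/2$. Set
\[
q_\ell=\tfrac14(\ell/L)^{1+\gamma},\qquad T_\ell=q_\ell/t_\ell,\qquad \eta_\ell=1/\ell .
\]

\emph{Slow decay, $0<\nu<1$.} Set $\ell_0=L$, $q_L=1/4$ and $T_L=\eta_L=L^{-\nu}$.

In both cases $\eta_\ell\ge1/\ell$, and
\begin{equation}\label{eq:sums}
\sum_js_{ij}\lesssim1,\qquad \sum_js_{ij}\min\Big\{1,\frac{|u_i-u_j|}{\ell}\Big\}\lesssim\eta_\ell,\qquad \sum_\ell q_\ell\lesssim1,\qquad\sum_\ell q_\ell\eta_\ell\lesssim\eta_L .
\end{equation}
Put $K_\ell=\ell^d/(T_\ell q_\ell\sqrt{\eta_\ell})$. We will construct an $L$-local policy that is $O(\sum_\ell K_\ell)$-stable and satisfies \eqref{eq:lagr} with $O(\eta_L)$ in place of $\delta$. For fast decay,
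\[
\sum_\ell K_\ell\le16L^{d+1/2}\sum_\ell(\ell/L)^{d-3/2-a-2\gamma}\lesssim L^{d+1/2},
\]
so $L\asymp1/\delta$ gives Theorem \ref{thm:policy}. For slow decay, $K_L=4L^{d+3\nu/2}$. Taking $L\asymp\delta^{-1/\nu}$ then gives \eqref{eq:lagr} with stability constant
\begin{equation}\label{eq:slow}
O\big(\delta^{-(2d+3\nu)/(2\nu)}\big).
\end{equation}

\subsection{A reference allocation}

Divide each non-leaf cell $Q$ into grid cubes of side $t_\ell$, called tiles. A \emph{border pair} consists of two tiles at distance one that lie in different children of $Q$. The \emph{collar} of $Q$ is the union of its border pairs. It covers a fraction at most $2dt_\ell/\ell$ of $Q$. The collar of a leaf is the whole leaf. Let $B_Q$ be the set of links that lie in the collar of $Q$ but not in the collar of a strict ancestor. The sets $B_Q$ partition the links.

Define $\tilde r_i$ as $r_i$, but retain an interference term $s_{ij}p_j$ only if $i$ and $j$ lie in the same leaf or in the two tiles of a border pair. Then $\tilde r_i$ depends only on the decisions of links in the sets $B_Q$ with $u_i\in Q$. Moreover, $\tilde r_i-r_i$ lies between zero and the sum of the gains discarded at receiver $i$.

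Two links at distance $r$ lie in different grid cubes of side $\ell$ with probability at most $dr/\ell$. If they lie in different children of a cell of side $\ell$, their term is discarded only when $r>t_\ell$. By \eqref{eq:sums}, the expected sum of the gains discarded at a receiver is therefore
\begin{equation}\label{eq:discard}
\lesssim\ \eta_L+\sum_{\ell>\ell_0}\frac1\ell\sum_{r>t_\ell}r^{d-\beta}\ \lesssim\ \eta_L+\sum_{\ell>\ell_0}\frac{t_\ell^{1-\nu}}{\ell}\ \lesssim\ \eta_L .
\end{equation}
The last step uses $a(\nu-1)>1$. For slow decay the sums are empty.

A \emph{history} $h$ of $Q$ assigns decisions to the sets $B_{Q'}$ of all strict ancestors $Q'$. For $z\in\{0,1\}^{B_Q}$, define from the leaves upward
\[
V_Q(h,z)=\begin{cases}\sum_{i:\,u_i\in Q}(\tilde r_i-\lambda p_i)&\text{if $Q$ is a leaf},\\[2pt] \sum_{Q'\text{ child of }Q}W_{Q'}(h,z)&\text{otherwise},\end{cases}
\qquad W_Q(h)=T_\ell\log\sum_ze^{V_Q(h,z)/T_\ell}.
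\]
Let $\mu_Q(z|h)=\exp((V_Q(h,z)-W_Q(h))/T_\ell)$, and let $p^\circ$ be sampled from these distributions from the roots downward.

The sum of $W_Q$ over the roots is at least $\max_p\sum_i(\tilde r_i-\lambda p_i)$, and hence at least $\max_p[f-\lambda|p|]$. The mean of $V_Q$ under $\mu_Q$ equals $W_Q$ minus $T_\ell$ times the entropy of $\mu_Q$, and this entropy is at most $|B_Q|$. Averaged over the shift, the sum of $T_\ell|B_Q|$ over the cells of side $\ell$ is $O(mq_\ell\eta_\ell)$. This includes the leaves, by the choice of $\ell_0$ and $T_{\ell_0}$. With \eqref{eq:sums} and \eqref{eq:discard} we obtain
\begin{equation}\label{eq:ref}
\E\big[f(p^\circ,\theta)-\lambda|p^\circ|\big]\ge\max_p\big[f(p,\theta)-\lambda|p|\big]-O(\eta_Lm).
\end{equation}

\begin{lemma}\label{lem:values}
For two states at distance $\epsilon$ in the sense of \eqref{eq:stable}, the values of $V_Q(h,z)$ differ by $O(\epsilon\sqrt{n_Q\ell^d})$.
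\end{lemma}
\begin{proof}
First let $Q$ be a leaf. The direct gains and priorities contribute $O(\epsilon n_Q)$. For sets $E,E'\subset\Z^d$, where $E$ contains $n_E$ links, the Cauchy--Schwarz inequality gives
\[
\sum_{i:\,u_i\in E}\Big|\sum_{j\ne i:\,u_j\in E'}(s_{ij}-s'_{ij})p_j\Big|\le2\epsilon\sqrt{n_E|E'|}.
\]
Taking $E=E'=Q$ handles the interference within the leaf. Now fix a side $\ell'>\ell_0$. Its tiles have side $t_{\ell'}\le t_{2\ell_0}<\ell_0$, and each belongs to at most $3^d$ border pairs. Those that lie in $Q$ and belong to a border pair are adjacent to the boundary of $Q$, so they cover a fraction at most $2dt_{\ell'}/\ell_0$ of $Q$. By Cauchy--Schwarz they contribute $O(\epsilon\sqrt{n_Q\ell_0^d\,t_{\ell'}/\ell_0})$. Since $t_{\ell'}/\ell_0\lesssim(\ell_0/\ell')^a$, summing over $\ell'$ proves the claim for leaves.

The map from $V_Q(h,\cdot)$ to $W_Q(h)$ is $1$-Lipschitz in the maximum norm. The change for a general cell is thus at most the sum of the bounds for its leaves, and Cauchy--Schwarz finishes the proof.
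\end{proof}

\subsection{Sparse weights}

We next replace $\mu_Q$ by a random distribution that is usually supported on very few points. For each cell $Q$ and each $z\in\{0,1\}^{B_Q}$, draw an independent unit-rate Poisson process on $(0,\infty)$. A point $g_\alpha$ of the process indexed by $z_\alpha$ is called a \emph{candidate} $\alpha$ of $Q$. Given the state and a history $h$, write $q=q_\ell$ and set
\[
\Gamma_\alpha=\frac{g_\alpha}{\mu_Q(z_\alpha|h)},\qquad
\pi_\alpha=\frac{\Gamma_\alpha^{-1/q}}{\sum_{\alpha'}\Gamma_{\alpha'}^{-1/q}},\qquad
w_\alpha=2(\pi_\alpha-\vartheta)_+,\qquad
M=\Big(\sum_\alpha\sqrt{\pi_\alpha}\Big)^2,
\]
where $\vartheta>0$ is determined by $\sum_\alpha w_\alpha=1$. Let $N$ be the number of positive weights. Since $q\le1/4$, all the sums converge outside a null set of seeds, which we discard.

\begin{lemma}\label{lem:weights}
\begin{enumerate}
\item[(a)] $N\le2M$ and $N\le M^4$. If $M\le4/3$, then $N=1$.
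\item[(b)] For a fixed state and history, if $\alpha$ is drawn from $w$, then $z_\alpha$ has law $\mu_Q(\cdot|h)$. The law of $M$ depends only on $q$, and $\E M^5\le1+O(q)$.
\item[(c)] Fix the candidates and $h$. If every $V_Q(h,z)$ varies with speed at most $\Lambda T_\ell q$, then almost everywhere $\sum_\alpha|\dot w_\alpha|\le8\Lambda$ and $|\dot M|/M\le2\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\sum_\alpha\min\{\pi_\alpha,\vartheta\}=1/2$. This sum is at least $N\vartheta$ and at most $\sqrt{\vartheta M}$. Hence $\vartheta\ge1/(4M)$ and $N\le2M$. Also $M\ge1/\max\pi_\alpha\ge1$. If $M\le4/3$, then $\max\pi_\alpha\ge3/4$, so $\vartheta=\max\pi_\alpha-1/2$ and $N=1$. If $M>4/3$, then $2M\le M^4$.

(b) The $\Gamma_\alpha$ form a unit-rate Poisson process $\Gamma_{(1)}<\Gamma_{(2)}<\cdots$ with independent marks $z_\alpha$ of law $\mu_Q(\cdot|h)$. The weights and $M$ depend only on the unmarked process, which proves the first two claims. Next, $\sqrt M\le1+X$ with $X=\sum_{r\ge2}(\Gamma_{(1)}/\Gamma_{(r)})^{1/(2q)}$. The ratio $\Gamma_{(1)}/\Gamma_{(r)}$ has law $\mathrm{Beta}(1,r-1)$. For $n\in\{1,10\}$,
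\[
\E\big(\Gamma_{(1)}/\Gamma_{(r)}\big)^{n/(2q)}=\prod_{j=1}^{r-1}\frac{j}{j+n/(2q)}\le2q\prod_{j=2}^{r-1}\frac{j}{j+2n}\lesssim q\,r^{-2n}.
\]
Minkowski's inequality gives $\E X^n\lesssim q$. Finally, $M^5-1\lesssim X+X^{10}$.

(c) Since $\pi_\alpha$ is proportional to $g_\alpha^{-1/q}\exp(V_Q(h,z_\alpha)/(T_\ell q))$, we have $|\dot\pi_\alpha|\le2\Lambda\pi_\alpha$. This bounds $\dot M$. Since $\vartheta\ge1/(4M)$, only finitely many candidates get positive weight on a bounded time interval, and the weights are Lipschitz. Almost everywhere, $\dot\vartheta$ is the average of $\dot\pi_\alpha$ over the candidates of positive weight. Hence $\sum|\dot w_\alpha|\le4\sum|\dot\pi_\alpha|\le8\Lambda$.
\end{proof}

\subsection{The policy}

The seed consists of the shift, the candidates, and an independent uniform phase $\zeta_Q\in\R/\Z$ for each cell. For $u\in\Z^d$ with first coordinate $u^{(1)}$, let $y_Q(u)=u^{(1)}/\ell+\zeta_Q\in\R/\Z$.

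A \emph{path} $\sigma$ to $Q$ is a choice of one candidate in each strict ancestor of $Q$. It determines a history, and hence the quantities $w$, $M$ and $N$, at $Q$ and at every ancestor. Given $\sigma$, divide $\R/\Z$ into consecutive arcs $J_\alpha$ of lengths $w_\alpha$, starting at $0$ and in the order of increasing $g_\alpha$. Define
\begin{equation}\label{eq:window}
b=\min\Big\{1,\ \eta_\ell\prod_{Q'\supseteq Q}M_{Q'}^4\Big\},\qquad
\omega_{j\alpha}=\frac{\big|J_\alpha\cap[y_Q(u_j),\,y_Q(u_j)+b]\big|}{b}.
\end{equation}
Each link $j$ walks from its root to its leaf. In each cell $Q$ it selects candidate $\alpha$ with probability $\omega_{j\alpha}$, computed from its own path. Let $\phi_j(\theta)$ be the probability that the candidates it selects assign the decision $1$ to link $j$.

The candidates of positive weight thus occupy slabs of $Q$, separated by fronts of relative width $b$ that move with the state. The policy is $L$-local and continuous in $\lambda$. Running the walks independently produces exactly the random allocation $p$ of the policy.

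\subsection{Near optimality}

Fix the state and the shift. We realize the choice of link $j$ in $Q$ as the arc that contains $y_Q(u_j)+bU_{jQ}$, with independent uniform $U_{jQ}\in[0,1]$. Because of $\zeta_Q$, this point is uniform given the candidates and the earlier choices. Lemma \ref{lem:weights}(b) therefore gives $\E p_j=\E p_j^\circ$.

Fix a link $i$. Construct an allocation $p^{(i)}$ from the roots downward by choosing, in every cell $Q$, the arc that contains $y_Q(u_i)$. By the same argument, $p^{(i)}$ has the law of $p^\circ$.

Suppose that the walk of link $j$ has agreed with this construction above $Q$. It can depart at $Q$ only if $N\ge2$ and one of the $N$ endpoints of the arcs separates the two selection points. Over $\zeta_Q$, this has probability at most
\[
\one\{N\ge2\}\,N\big(b+\min\{1,|u_i-u_j|/\ell\}\big)
\le2\big(\eta_\ell+\min\{1,|u_i-u_j|/\ell\}\big)\,M_Q^5\,\one\{M_Q>\tfrac43\}\prod_{Q'\supsetneq Q}M_{Q'}^4 .
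\]
Here the factors $M$ are those of the construction of $p^{(i)}$. They are independent, because each has a fixed law given the choices above it. By Lemma \ref{lem:weights}(b), $\E[M_Q^5\one\{M_Q>4/3\}]\lesssim\E[M_Q^5-1]\lesssim q_\ell$, and the product over the ancestors has mean at most $\prod_{\ell'}(1+O(q_{\ell'}))\lesssim1$. Hence
\[
\Pr\big(p_j\ne p^{(i)}_j\big)\lesssim\sum_\ell q_\ell\big(\eta_\ell+\min\{1,|u_i-u_j|/\ell\}\big).
\]
We also have
\[
|r_i(p,\theta)-r_i(p^{(i)},\theta)|\le\log(1+G)\one\{p_i\ne p_i^{(i)}\}+\sum_{j\ne i}s_{ij}\one\{p_j\ne p_j^{(i)}\}.
\]
By \eqref{eq:sums}, it follows that $\E r_i(p,\theta)\ge\E r_i(p^\circ,\theta)-O(\eta_L)$. Summing over $i$ and using \eqref{eq:ref} proves \eqref{eq:lagr} with $O(\eta_L)$ in place of $\delta$.

\subsection{Stability}

Fix the seed, and move the state in unit time along a segment of length $\epsilon$. All quantities are Lipschitz in time, and derivatives are understood almost everywhere. By Lemma \ref{lem:values}, Lemma \ref{lem:weights}(c) applies in $Q$ with
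\[
\Lambda_Q\asymp\epsilon\sqrt{n_Q\ell^d}\,/(T_\ell q_\ell).
\]
Let $P_j(\sigma)$ be the probability that link $j$ reaches $Q$ by the path $\sigma$. The product rule gives
\begin{equation}\label{eq:product}
|\dot\phi_j|\le\sum_{Q\ni u_j}\sum_\sigma P_j(\sigma)\sum_\alpha|\dot\omega_{j\alpha}| .
\end{equation}
Every endpoint of an arc is a partial sum of weights, so it has speed at most $8\Lambda_Q$. Also $|\dot b|/b\le8\sum_{Q'\supseteq Q}\Lambda_{Q'}$. Candidates of weight zero contribute nothing, since a Lipschitz function has derivative zero almost everywhere on its zero set.

If $b<1$, let $k_j(\sigma)$ be the number of the $N$ endpoints that lie in the closed window of link $j$ in \eqref{eq:window}. If $b=1$, then $\omega_{j\alpha}=w_\alpha$, and we put $k_j(\sigma)=0$. In both cases,
\begin{equation}\label{eq:two}
\sum_\alpha|\dot\omega_{j\alpha}|\lesssim\Lambda_Q\frac{k_j(\sigma)}{b}+\sum_{Q'\supseteq Q}\Lambda_{Q'} .
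\end{equation}

Consider the second term. In \eqref{eq:product}, a cell of side $\ell$ is counted once for each level at or below it, which is $O(\eta_\ell^{-1/2})$ times. Since $n_Q\le\ell^d$, this term contributes $O(\epsilon\sum_\ell K_\ell)$ to each $|\dot\phi_j|$.

For the first term, note that $b\ge1/\ell$. An endpoint therefore lies in the windows of at most $(b\ell+1)\ell^{d-1}\le2b\ell^d$ links of $Q$, which gives $\sum_jk_j(\sigma)^2\le2N_Q^2b\ell^d$. By Jensen's inequality and Lemma \ref{lem:weights}(a),
\[
\sum_{j:\,u_j\in Q}\Big(\sum_\sigma P_j(\sigma)\frac{k_j(\sigma)}b\Big)^2
\le\sum_{\sigma:\,b<1}\frac{2N_Q^2\ell^d}{b}
\le\frac{8\ell^d}{\eta_\ell}\sum_\sigma\prod_{Q'\supsetneq Q}\frac1{N_{Q'}}=\frac{8\ell^d}{\eta_\ell}.
\]
The sums run over the paths all of whose candidates have positive weight. The last sum equals one because it is the total mass of the walk that picks uniformly among these candidates.

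Multiplying by $\Lambda_Q^2$ gives $O(\epsilon^2K_\ell^2n_Q)$. The cells of side $\ell$ thus contribute $O(\epsilon K_\ell\sqrt m)$ to $\|\dot\phi\|_2$. Summing over $\ell$ and integrating in time shows that the policy is $O(\sum_\ell K_\ell)$-stable. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:lower}

\subsection{The upper bound}\label{app:budget}

The case $C=R=\infty$ is trivial. Otherwise let $\delta$ be a large constant multiple of $C^{-2/(2d+1)}+R^{-1}$. If $\delta>1$, use the policy $\phi=0$. If $\delta\le1$, the policy of Theorem \ref{thm:policy} is $C$-stable and $R$-local for every $\lambda$.

Its mean power $\E|p|$ is continuous in $\lambda$ by dominated convergence, and it is $O(m/\lambda)$ by \eqref{eq:lagr}. We can therefore choose $\lambda\ge0$ such that $\E|p|\le P_{\max}$ and $\lambda(\E|p|-P_{\max})=0$. For the allocation $p'$ of any feasible policy, \eqref{eq:lagr} then gives
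\[
\E f(p,\theta)\ge\E f(p',\theta)+\lambda(P_{\max}-\E|p'|)-\delta m\ge\E f(p',\theta)-\delta m .
\]

\subsection{The hard network}

From now on $\bx=\one$ and $P_{\max}=m$. The \emph{loss} of a policy is $\E[\max_{p'}f(p',\theta)-f(p,\theta)]$. We write $|\cdot|$ for Hamming weight and use two known results.

\begin{lemma}[Expander codes \cite{sipser}]\label{lem:code}
There are constants $\gamma>0$ and $D_0$ with the following property. For every large even $k$ there is a matrix $H$ over $\mathbb F_2$ with $k$ columns, at most $k/2$ rows, and at most $D_0$ ones in each row and column, such that $|Hc|\ge|c|$ whenever $|c|\le\gamma k$.
\end{lemma}

This is the unique-neighbor property of random biregular bipartite graphs of large constant degree. We may assume that $H$ has no zero row.

\begin{lemma}[Routing \cite{alon}]\label{lem:route}
Every permutation of the grid $\{1,\dots,\ell\}^{d-1}$ can be carried out in $(2d-3)\ell$ steps, each of which swaps disjoint pairs of adjacent points.
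\end{lemma}

Let $\ell$ be large and even, and put $k=\ell^{d-1}$. We call the columns of $H$ variables. Color the rows with at most $D_0^2$ colors so that rows of the same color have disjoint supports. For each color, the variables can be arranged along a Hamiltonian path of the grid so that every row of that color occupies consecutive points. By Lemma \ref{lem:route}, there are bijections $\pi_1,\dots,\pi_T$ from the variables to the grid, with $T\asymp\ell$, that visit all these arrangements and move each variable by at most one step at a time. Assign to each row a time at which the arrangement of its color occurs.

The links are grouped into \emph{sites} of two kinds.
\begin{itemize}
\item For each variable $v$ and time $t$, a wire site at $(\pi_t(v),t)$ has two links $(v,t,0)$ and $(v,t,1)$, with labels $0$ and $1$. The $T$ sites of $v$ form its wire.
\item For each row, a check site has one link for each assignment of even parity to the variables of the row. It is placed at the wire site of the row's first variable at the row's time.
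\end{itemize}
Two links \emph{conflict} in three cases: they belong to the same site; they belong to consecutive sites of a wire and have different labels; or one is a check link and the other is a wire link, at the time of that row, whose label contradicts the assignment.

Each point carries a bounded number of links. After dilating the grid by a constant, we can place the links at distinct lattice points so that conflicting links are within a constant distance $\rho_0$. The network has $\asymp kT\asymp\ell^d$ links and lies in a box of volume $O(\ell^d)$.

Set $s_{ij}=s_{ji}=G$ for conflicting links, and set all other cross gains to zero. Let $h$ be uniform on $[-1,1]^k$, and let $\tau\le1/320$ be a small positive constant chosen below. Define the direct gains by
\[
\log(1+s_{ii})=1+\tau h_v/T\quad\text{for } i=(v,t,1),\qquad \log(1+s_{ii})=1\quad\text{otherwise}.
\]
Then $s_{ii}\le7$ and
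\begin{equation}\label{eq:Sh}
\|\bS(h)-\bS(h')\|\lesssim\|h-h'\|_\infty/T .
\end{equation}

Call a site \emph{good} if it has an active link with no active conflicting link. A good site has exactly one active link. Take $G_0=14\cdot2^{D_0}$, so that a site that is not good has total rate at most $1/2$. Let $n_0$ be the number of sites, let $D$ be the number of sites that are not good, and let $Y_v=T^{-1}\sum_tp_{(v,t,1)}$. Then
\begin{equation}\label{eq:fupper}
f\le n_0-D/2+\tau\langle h,Y\rangle+\tau D/T\le n_0-D/4+\tau\langle h,Y\rangle .
\end{equation}

Every $c\in\{0,1\}^k$ with $Hc=0$ gives an allocation with $f=n_0+\tau\langle h,c\rangle$. The kernel of $H$ has dimension at least $k/2$, so its elements are parametrized by a set of at least $k/2$ free coordinates. Put $c_v=\one\{h_v>0\}$ on these coordinates. Every other $c_v$ is then independent of $h_v$, and therefore
\begin{equation}\label{eq:flower}
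\E\max_pf\ge n_0+\tau k/8 .
\end{equation}

\subsection{Nearly optimal policies move fast}

Let $\psi(u)=3u^2-2u^3$. If $B$ and $B'$ are independent Bernoulli variables and $\E B=u$, direct calculation gives
\begin{equation}\label{eq:psi}
\E|\psi(u)-B|\le2u(1-u),\qquad\psi'(u)^2\le9u(1-u),\qquad\Pr(B=B')\ge u(1-u).
\end{equation}
We also need an isoperimetric inequality.

\begin{lemma}\label{lem:iso}
Let $F\ge0$ be Lipschitz on $[-1,1]^k$, and suppose that $\Pr(F>0)\le e^{-A}$ under the uniform measure. Then $A\,\E F\le2\,\E\|\nabla F\|_1$.
\end{lemma}
\begin{proof}
Let $\operatorname{Ent}F=\E[F\log(F/\E F)]$. In one dimension,
\[
\operatorname{Ent}F\le\E F\cdot\log(\sup F/\E F)\le\sup F-\E F\le2\E|F'| .
\]
For a product measure, the entropy is at most the sum of the expected entropies in the single coordinates \cite[Ch.~4]{blm}. Thus $\operatorname{Ent}F\le2\E\|\nabla F\|_1$. Jensen's inequality on the set $\{F>0\}$ gives $\operatorname{Ent}F\ge A\,\E F$.
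\end{proof}

Below, $\partial$ denotes the Jacobian with respect to $h$, and $\|\cdot\|_{\infty\to r}$ is the operator norm from $\ell_\infty$ to $\ell_r$.

\begin{lemma}\label{lem:fast}
Let $\tau$ be a small enough constant and let $\ell$ be large enough. If the transmit probabilities $\phi(h)$ are a Lipschitz function of $h$ and the loss is at most $\tau k/16$, then
\[
\E\|\partial\phi\|^2_{\infty\to2}\gtrsim T^2k^3 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the output is close to a near-codeword.} By \eqref{eq:fupper} and \eqref{eq:flower}, $\tau\E\langle h,Y\rangle-\E D/4\ge\tau k/16$. Since $\langle h,Y\rangle\le k$,
\[
\E\langle h,Y\rangle\ge k/16,\qquad\E D\le4\tau k .
\]
Define
\[
y_v(h)=\frac1T\sum_t\psi\big(\phi_{(v,t,1)}\big),\qquad U(h)=\sum_{v,t}\phi_{(v,t,1)}\big(1-\phi_{(v,t,1)}\big).
\]
A wire site whose two links make the same decision is not good. Thus \eqref{eq:psi} and the Cauchy--Schwarz inequality give
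\begin{equation}\label{eq:MM}
\E U\le\E D\le4\tau k,\qquad\E\|y-Y\|_1\le2\E U,\qquad\|\partial y\|_{\infty\to1}\le\frac{3\sqrt U}{T}\|\partial\phi\|_{\infty\to2}.
\end{equation}
Let $c_v=p_{(v,1,1)}$. A wire all of whose sites are good carries a constant label, so $\|Y-c\|_1\le D$. A row is satisfied by $c$ if its check site and all sites of its wires are good, so $|Hc|\le D_0D$. Consequently
\[
\E\langle h,c\rangle\ge k/20,\qquad \E\|y-c\|_1\le12\tau k,\qquad \E|Hc|\le4D_0\tau k .
\]
The first bound implies $\Pr(\langle h,c\rangle\ge k/40)\ge1/40$. Put $\sigma=\min\{\gamma/8,1/400\}$, and choose $\tau$ so that $(12+4D_0)\tau/\sigma\le1/80$. By Markov's inequality, with probability at least $1/80$,
\begin{equation}\label{eq:event}
\langle h,c\rangle\ge k/40,\qquad\|y-c\|_1\le\sigma k,\qquad|Hc|\le\sigma k .
\end{equation}

\emph{Step 2: near-codewords form clusters, each of which is rarely useful.} Let $\mathcal A$ be a maximal subset of $\{c\in\{0,1\}^k:|Hc|\le\sigma k\}$ whose pairwise distances exceed $\gamma k$. Every $c$ with $|Hc|\le\sigma k$ is within distance $\gamma k$ of some $a\in\mathcal A$. By Lemma \ref{lem:code}, it is then within distance $2\sigma k$ of $a$. Let $\chi(u)=\min\{1,\max\{0,u\}\}$, and for $a\in\mathcal A$ define
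\[
F_a(h)=\chi\Big(4-\frac{\|y(h)-a\|_1}{\sigma k}\Big)\,\chi\Big(\frac{100\langle h,a\rangle}{k}-1\Big).
\]
On the event \eqref{eq:event}, some $a$ has $\|y-a\|_1\le3\sigma k$ and $\langle h,a\rangle\ge k/50$, so that $F_a=1$. Hence $\sum_a\E F_a\ge1/80$.

The sets $\{F_a>0\}$ are disjoint because $8\sigma\le\gamma$. Each is contained in $\{\langle h,a\rangle>k/100\}$, which has probability at most $e^{-k/20000}$ by Hoeffding's inequality. Almost everywhere,
\[
\|\nabla F_a\|_1\le\one\{F_a>0\}\big(\|\partial y\|_{\infty\to1}/(\sigma k)+100\big).
\]

\emph{Step 3: isoperimetry.} Summing Lemma \ref{lem:iso} over $a$ yields
\[
\frac{k}{80\cdot20000}\le\frac{2\,\E\|\partial y\|_{\infty\to1}}{\sigma k}+200 .
\]
For large $k$ this gives $\E\|\partial y\|_{\infty\to1}\gtrsim k^2$. By \eqref{eq:MM} and Cauchy--Schwarz, $k^4\lesssim kT^{-2}\,\E\|\partial\phi\|_{\infty\to2}^2$.
\end{proof}

\subsection{The lower bounds}

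\emph{Stability.} To obtain networks of every large size, take $n\ge1$ copies of the hard network that do not interfere, with independent vectors $h^1,\dots,h^n$. Add any number of idle links with zero gains, up to the size of one copy. Then $m\asymp nkT$.

Let $\phi$ be $C$-stable, and let $\partial_a$ be the Jacobian of the outputs of copy $a$ with respect to $h^a$. At a point of differentiability, choose $e_a$ with $\|e_a\|_\infty\le1$ attaining $\|\partial_a\|_{\infty\to2}$. Averaging over independent signs and using \eqref{eq:Sh}, we get
\begin{equation}\label{eq:copies}
\sum_a\|\partial_a\|^2_{\infty\to2}\le\E_\pm\big\|\partial\phi\,(\pm e_1,\dots,\pm e_n)\big\|_2^2\lesssim\frac{C^2m}{T^2}\asymp\frac{nC^2k}{T}.
\end{equation}

Suppose that the total loss is at most $n\tau k/32$. Pick a copy uniformly at random, and condition on the seed and on the vectors of the other copies. The conditional loss of the chosen copy is nonnegative, so it is at most $\tau k/16$ with probability at least $1/2$. Lemma \ref{lem:fast} and \eqref{eq:copies} give $T^2k^3\lesssim C^2k/T$, that is,
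\[
C\gtrsim kT^{3/2}\asymp\ell^{d+1/2}.
\]
This fails if $\ell$ is a large enough constant multiple of $C^{2/(2d+1)}$, rounded up to an even integer. For that $\ell$, every $C$-stable policy has loss per link $\gtrsim1/T\asymp C^{-2/(2d+1)}$.

\emph{Locality.} Take one straight wire of $T\asymp R$ sites whose end sites are more than $R$ apart. All interference-free rates equal one, except that the link with label $1$ at the first site has rate $1+h/4$, where $h$ is a uniform sign. An allocation in which some site is not good loses at least $1/2$. Any other allocation has a constant label, and it loses $1/4$ unless this label is $\one\{h>0\}$. Under an $R$-local policy, the decisions at the last site are independent of $h$. The loss is therefore at least $1/8$ on $2T$ links. The same holds for each of any number of independent copies, so the loss per link is $\gtrsim1/R$.

The larger of these two lower bounds is at least half of their sum. \qed

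\section{Proof of Corollary \ref{cor:manifold}}\label{app:manifold}

Fix a finite smooth triangulation of $\cM$, and assign each link to a $d$-simplex that contains it. In the rescaled metric, each simplex is bi-Lipschitz to a subset of $\R^d$, with constants independent of $m$. Dilating by a constant and rounding sends its links to distinct points of $\Z^d$ and distorts their distances by bounded factors. Assumption \ref{ass:gain} then holds with a larger $\rho$.

Apply the rule of Theorem \ref{thm:policy} in each simplex, with a common $\lambda$. Passing to a principal submatrix does not increase the operator norm, so the combined policy is $O(\delta^{-(d+1/2)})$-stable. It is also $O(1/\delta)$-local. For fixed $r\ge1$, only $O(rm^{1-1/d})$ links are within distance $r$ of the boundary of a simplex, and each has total gain $O(1)$. Every other link receives total gain $O(r^{d-\beta})$ from the other simplices, where we may take $\beta$ finite. Letting $m\to\infty$ and then $r\to\infty$ shows that the neglected interference is $o(m)$, uniformly over layouts and states. Thus \eqref{eq:lagr} holds with $\delta+o(1)$ in place of $\delta$, and Appendix \ref{app:budget} gives the upper bound.

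For every large $m$, the replicated networks of Appendix \ref{app:lower} can be padded with idle links to size $m$ and placed in a lattice cube of volume $O(m)$. The constant does not depend on $C$ or $R$. If $a_0$ is small, this cube embeds in one chart of the rescaled manifold, with all distances multiplied by factors between $a_0$ and $O(a_0)$. Conflicting links are then within distance $\rho$, and $R$-local policies are $(R/a_0)$-local on the lattice. Both lower bounds carry over. \qed

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

The upper bound in (b) follows from \eqref{eq:slow} and the argument of Appendix \ref{app:budget}. Since $\Delta$ is nonincreasing in $\beta$, it shows that $\Delta(C,\infty)\to0$ for every $\beta>d$. It remains to prove the lower bounds. We again take $\bx=\one$ and $P_{\max}=m$.

Consider $n=\ell^d$ sites $a\in\{1,\dots,\ell\}^d$. Site $a$ has two links $(a,+)$ and $(a,-)$, located at $2a$ and at an adjacent lattice point. Their direct gains are $e-1$, and the gains between them are $G$. Put $w=w_0\ell^{-\max\{\beta-d,0\}}$, where $w_0$ is a small constant, and let $h$ be uniform on $[-1,1]^n$. For $a\ne b$ and signs $\sigma,\sigma'$, set
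\[
s_{(a,\sigma),(b,\sigma')}=\frac wn\,(1-\sigma\sigma'h_ah_b).
\]
Assumption \ref{ass:gain} holds for small $w_0$, and the total gain at each receiver is bounded. Bounding the operator norm by the Frobenius norm, we find
\begin{equation}\label{eq:mattis}
\bS(-h)=\bS(h),\qquad\|\bS(h)-\bS(h')\|\le4w\|h-h'\|_2/\sqrt n .
\end{equation}

Let $X_a=p_{(a,+)}-p_{(a,-)}$ and $\mu=\langle h,X\rangle/n$, and let $D$ be the number of sites with $X_a=0$. Such a site has total rate at most $1/2$. At any other site, the active link sees the interference
\[
I_a=w-wX_ah_a\mu+O\big(w(D+1)/n\big)
\]
and has rate $1-\kappa I_a+O(w^2)$, where $\kappa=1-1/e$. Summing over the sites gives, for small $w_0$,
\[
f\le n(1-\kappa w)+\kappa wn\mu^2-D/4+O(w+nw^2),
\]
with equality up to the error term when $D=0$. The choice $X_a=\operatorname{sign}h_a$ has $D=0$ and $\E\mu^2\ge1/4$.

Fix the seed of a $C$-stable policy, and suppose that its loss is at most $\kappa wn/16$. If $w_0$ is small and $n$ is large, it follows that $\kappa wn\E\mu^2-\E D/4\ge\kappa wn/8$. Hence $\E\mu^2\ge1/8$ and $\E D\le4wn$. With $\psi$ as in \eqref{eq:psi}, define
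\[
y_a(h)=\psi(\phi_{(a,+)})-\psi(\phi_{(a,-)}),\qquad F(h)=\frac{\langle h,y(h)\rangle}n,\qquad U(h)=\sum_i\phi_i(1-\phi_i).
\]
By \eqref{eq:psi}, $\E U\le2\E D\le8wn$ and $\E|F-\mu|\le2\E U/n\le16w$. Since $|F|,|\mu|\le1$, we get $\E F^2\ge1/10$ for small $w_0$.

The policy observes only $\bS(h)$, so $y$ is even by \eqref{eq:mattis}. Thus $F$ is odd and has mean zero. Stability, \eqref{eq:psi} and \eqref{eq:mattis} give $\|\partial y\,v\|_1\le3\sqrt U\|\partial\phi\,v\|_2\lesssim Cw\sqrt U\|v\|_2$ for every direction $v$. Therefore $\|\nabla F\|_2\lesssim n^{-1/2}+Cw\sqrt U/n$. The Poincar\'e inequality on the cube, $\operatorname{Var}F\le(4/\pi^2)\E\|\nabla F\|_2^2$, now yields
\[
1\lesssim\frac{1+C^2w^3}{n}.
\]
Consequently, if $n$ exceeds a large constant multiple of $1+C^2w^3$, then for every seed the loss per link is $\gtrsim w$.

If $\beta\le d$, then $w=w_0$, and taking $\ell$ large proves (a). If $\beta=d+\nu$, then $w=w_0\ell^{-\nu}$, and we can take $\ell\asymp C^{2/(d+3\nu)}$. This gives $\Delta(C,\infty)\gtrsim C^{-2\nu/(d+3\nu)}$ and proves (b). \qed

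\end{document}
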